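# Risk-Averse Bargaining Beyond Coherence: Two Axioms for Endogenous Bargaining Powers

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Risk-averse agents must agree in advance on how to run a project and how to divide its random profit. For coherent preferences, Gutjahr, Kovacevic and Wozabal proposed a Nash product whose exponents are the agents' valuations of their outside options. Their characterization depends on the Pareto frontier being flat, which can fail under expected utility or limited liability. **Methodology/results:** We show that their three axioms determine the division of a positive surplus only when the valuations have rational ratios. We then characterize their solution for arbitrary positive valuations and concave monotone preferences. We assume that the feasible gains form a compact convex set, that gains can be partly passed on to others, and that the project is concave or the preferences are divisible in a sense that includes coherence. On any class of such problems closed under splitting of players, two axioms suffice: splitting into clones leaves a player's own total unchanged, and no group has a justified objection against an equally large group with weakly smaller stakes. **Managerial implications:** Bargaining powers given by the outside options remain justified on curved and kinked frontiers. The management decision may then depend on these powers.

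*Key words:* Stochastic bargaining games; concave preferences; Nash product; splitting of players; limited liability

---

## 1. Introduction

This paper is about the division of the uncertain profit of a joint project among risk-averse partners, each of whom gives up an outside option. We call the value $v_i>0$ that player $i$ assigns to this option her *stake*, and we ask which principles make the stakes the bargaining powers.

Gutjahr et al. (2023), henceforth GKW, study this question for coherent acceptability functionals. Their Theorem 1 states that Pareto optimality, symmetry and invariance under splitting force the values $u_i$ to be proportional to the stakes. Their Theorem 2 identifies this outcome with the maximizer of $\prod_i(u_i-v_i)^{v_i}$. Coherence makes value transferable one for one, so the feasible set is a simplex. Without transferability the proportional formula may be infeasible, and their argument gives no reason to maximize the product.

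For a single transferable good, immunity to merging and splitting is a classical route to proportionality (see Ju et al. 2007). The closest such result is due to Calleja and Llerena (2022). They allow only identical clones and characterize the proportional bankruptcy rule with the help of continuity or monotonicity in the claims. Their working paper notes that neither is needed for rational claims.

For general convex sets, Kalai (1977) obtains asymmetric Nash solutions by applying the solution of Nash (1950) to replicated players. The symmetric solution has been characterized through consistency (Lensberg 1988), and through midpoint domination combined with independence of irrelevant alternatives (Moulin 1983) or with disagreement point convexity (de Clippel 2007).

The idea that replication turns a coarse condition on groups into an exact one goes back to Debreu and Scarf (1963) and Varian (1974); see also Thomson (1988). Closest to our approach, Freeman et al. (2020) characterize maximum Nash welfare for additive valuations and equal entitlements. They use replication invariance and the group fairness of Conitzer et al. (2019). We borrow this general idea. Replication invariance, however, carries the whole outcome over to the enlarged economy. We assume invariance only for the player who splits, so the outcomes of all others may change at every step. Most of our proof deals with this difficulty.

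The contributions are as follows.

1. We determine the reach of the axioms of GKW. They fix the division of a positive surplus exactly when the stakes have rational ratios (Proposition 1). Their Theorem 1 therefore needs a further hypothesis.

2. We characterize the Nash product with powers $v_i$ for concave monotone preferences, on every class of regular instances (Definition 2) that is closed under splitting (Theorem 1). One of our two axioms is weaker than the splitting axiom of GKW, and the other is stronger than their symmetry axiom. We impose no axiom of Pareto optimality, continuity, consistency, affine invariance or independence of irrelevant alternatives.

3. We show how far the fairness axiom can be weakened (Theorem 2).

   (a) If each functional is translation invariant or positively homogeneous, a group form of midpoint domination suffices.

   (b) If the frontier is smooth, comparisons between two players suffice.

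   (c) Neither reduction is valid in general (Proposition 3).

Section 2 presents the model and the main theorem, and Section 3 treats the weaker axioms. Section 4 solves an example with limited liability, and Section 5 concludes. The appendix contains the proofs.

## 2. The Bargaining Problem

Section 2.1 describes the model and revisits the coherent case. Section 2.2 states the axioms and the characterization.

### 2.1. Motivation and Setting

Random variables belong to $\mathcal L^p$ over a fixed probability space. An *instance* $I=(R,M,\mathcal A)$ has a finite set $N$ of players, whose names come from an infinite pool. The project yields $M_x$ under the decision $x\in\mathcal X$. Player $i$ has an outside option $R_i$ and a concave, monotone functional $\mathcal A_i:\mathcal L^p\to\mathbb R\cup\{-\infty\}$ with $v_i=\mathcal A_i(R_i)>0$. The value $-\infty$ marks inadmissible payoffs. We put $V=\sum_i v_i$ and write $h\gg g$ if $h_i>g_i$ for all $i$.

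A *contract* is a pair $(x,L)$ with $\sum_iL_i=M_x$. The set of feasible gains is
$$G(I)=\{g\in\mathbb R^N_+:\ \text{some contract has }\mathcal A_i(L_i)\ge v_i+g_i\text{ for all }i\}.$$
By monotonicity, allowing $\sum_iL_i\le M_x$ gives the same set. A *solution* $F$ assigns to each instance under consideration a vector $F(I)\in v+G(I)$. It may depend on all data of $I$.

For $\lambda>0$, the *$\lambda$-share* of player $i$ is a player with outside option $\lambda R_i$ and functional
$$\mathcal A_i^\lambda(X)=\lambda\,\mathcal A_i(X/\lambda).$$
This is the dilation used in risk sharing (Barrieu and El Karoui 2005). The share has stake $\lambda v_i$. An *$\ell$-split* of $i$ replaces her by $\ell\ge2$ *clones*, each of them her $1/\ell$-share, under any names not used by the other players. If $\mathcal A_i$ is positively homogeneous, then $\mathcal A_i^\lambda=\mathcal A_i$, and this is the splitting of GKW.

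Call an instance *monetary* if all functionals are finite and translation invariant, that is, $\mathcal A_i(X+c)=\mathcal A_i(X)+c$ for $c\in\mathbb R$, and if the maximum $z$ of $\sum_i\mathcal A_i(L_i)$ over contracts is attained and exceeds $V$. Cash transfers then give
$$G(I)=\Big\{g\ge0:\sum_i g_i\le z-V\Big\}.\tag{1}$$
A monetary instance is *coherent* if its functionals are also positively homogeneous. This is the setting of GKW, apart from the case $z=V$, in which only one outcome is feasible.

GKW impose three axioms. PAR is Pareto optimality. SYM requires equal values when all stakes are equal and the feasible set is symmetric. STR requires that after an $\ell$-split of $i$ each clone gets $F_i(I)/\ell$ and every other player keeps her value. Their Theorem 1 asserts that these axioms are equivalent to
$$F_i(I)=\frac{v_i}{V}\,z,\qquad i\in N.\tag{2}$$

**Proposition 1.** *Consider solutions on the class of coherent instances, and fix such an instance $I$. Axioms PAR, SYM and STR imply (2) at $I$ if and only if all ratios $v_i/v_j$ are rational.*

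**Example 1.** Divide the surplus $z-V$ in proportion to weights equal to $2v_i$ if $v_i$ is rational and to $v_i$ otherwise. This rule satisfies the three axioms. For two risk-neutral players with sure amounts $R=(1,\sqrt2)$ and $M=2+2\sqrt2$, it gives $1+\sqrt2$ to each. Formula (2) gives $(2,2\sqrt2)$.

The proof in GKW passes from rational to real stakes through the continuity of the right-hand side of (2). That step also needs continuity of $F$, which the axioms do not provide.

### 2.2. An Approach with Two Axioms

We first describe the instances that our results cover.

**Definition 1.** The project is *concave* if for all $x,x'\in\mathcal X$ and $\kappa\in[0,1]$ some $x''\in\mathcal X$ satisfies $M_{x''}\ge(1-\kappa)M_x+\kappa M_{x'}$.

A functional $\mathcal A$ is *divisible* if the following holds. Whenever finitely many $\lambda_c>0$ sum to one and numbers $w_c>0$ satisfy $\bar w:=\sum_c\lambda_cw_c\le\mathcal A(X)$, there are $X_c$ with $\sum_c\lambda_cX_c=X$ and $\mathcal A(X_c)\ge w_c$ for all $c$. An instance is divisible if all its functionals are.

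Divisibility means that shares of one player can pass value among themselves without loss. Translation invariant functionals are divisible, with $X_c=X+w_c-\bar w$. So are positively homogeneous ones, with $X_c=(w_c/\bar w)X$. By rescaling, $\mathcal A^\lambda$ is divisible whenever $\mathcal A$ is.

**Definition 2.** An instance $I$ is *regular* if it has the following properties.

- (R1) $G(I)$ is nonempty, compact, convex and different from $\{0\}$.
- (R2) If $g\in G(I)$ and $g_i>0$, then some $h\in G(I)$ has $h_j>g_j$ for all $j\ne i$.
- (R3) The project is concave or $I$ is divisible.

A *domain* is a class of regular instances that is closed under splits.

**Proposition 2.** *The following classes are domains.*

1. *The monetary instances, and the coherent instances.*
2. *For $1<p<\infty$, the instances with a nonzero feasible gain vector such that $\mathcal X$ is compact, $x\mapsto M_x$ is weakly continuous, the project is concave, and each $\mathcal A_i$ is upper semicontinuous, finite exactly on $\mathcal L^p_+$, and strictly increasing there.*

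The first part allows nonconcave projects. The second models limited liability. It includes expected utility with a continuous, strictly increasing, concave utility function on $[0,\infty)$. It also includes mixtures of expectation and Average Value-at-Risk with positive weight on the expectation.

The first axiom says that a player gains nothing by splitting, and that clones gain nothing by merging.

**Axiom 1 (NEU, neutrality).** If $I'$ arises from $I$ by splitting player $i$ into a set $C$ of clones, then $\sum_{c\in C}F_c(I')=F_i(I)$.

Unlike STR, this restricts neither the division among the clones nor the values of the other players.

**Definition 3.** Let $g\in G(I)$, $m\ge1$ and $t\in(0,1]$. An *objection* to $g$ of *size* $m$ and *rate* $t$ consists of a vector $h\in G(I)$ and disjoint groups $S,T\subseteq N$ with $|S|=|T|=m$ and $\min_{i\in S}v_i\ge\max_{j\in T}v_j$, such that
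$$h_i>(1+t)g_i\ \ (i\in S),\qquad h_j\ge(1-t)g_j\ \ (j\in T),\qquad h_l\ge g_l\ \ (l\notin S\cup T).$$

Each member of $S$ has at least as much at stake as each member of $T$. Under the proposal, her gain rises by a larger percentage than any member of $T$ loses, and nobody else is hurt.

**Axiom 2 (FAIR).** At no instance $I$ is there an objection to $F(I)-v$.

FAIR uses only the ranking of the stakes. It does not say how much more a larger stake should earn. It demands more than SYM, and Proposition 1 shows that some addition to the axioms of GKW is unavoidable.

By (R1) and (R2), $G(I)$ contains a strictly positive vector. Hence
$$g^*(I)=\arg\max_{g\in G(I)}\ \prod_{i\in N}g_i^{\,v_i}\tag{3}$$
exists, is unique and is strictly positive.

**Theorem 1.** *A solution $F$ on a domain satisfies NEU and FAIR if and only if $F(I)=v+g^*(I)$ for every instance $I$ of the domain. This solution also satisfies PAR, SYM and STR.*

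**Remark 1.** For two players with equal stakes, excluding objections of all rates is the classical comparison of relative gains and losses behind the Nash solution (Harsanyi 1956). The new content of Theorem 1 is that a ranking of stakes, together with invariance of a player's own total, determines all bargaining powers exactly. For divisible instances the marginal comparison itself can be dropped, as we show next.

## 3. Characterizing the Solution with Fewer Objections

Section 3.1 identifies two situations in which a small part of FAIR is enough. Section 3.2 shows that these reductions fail in general.

### 3.1. Two Special Cases: Divisible Preferences and Smooth Frontiers

An objection of rate one arises only if every member of $S$ could more than double her gain while $T$ is held to its outside options. For two players with equal stakes, excluding such objections is midpoint domination: each gets at least half of her largest feasible gain. On a curved frontier this leaves a whole arc of outcomes.

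Call $I$ *smooth* if at each boundary point $y\gg0$ of $G(I)$ the outer normal is unique up to a positive factor.

**Theorem 2.** *Let $F$ satisfy NEU on a domain, and let $I$ belong to that domain. Then $F(I)=v+g^*(I)$ in each of the following cases, where the stated objections are excluded throughout the domain.*

1. *$I$ is divisible, and $F$ admits no objection of rate one.*
2. *$I$ is smooth, and $F$ admits no objection of size one.*
3. *$I$ is divisible and smooth, and $F$ admits no objection that has both size one and rate one.*

Monetary instances are divisible and smooth. We thus obtain a corrected form of Theorem 1 of GKW, without positive homogeneity and with STR weakened to NEU. Symmetry is replaced by order preservation, a condition familiar from claims problems (Aumann and Maschler 1985).

**Corollary 1.** *On a domain of monetary instances, $F$ is given by (2) if and only if it satisfies PAR and NEU and, at every instance, $v_i\ge v_j$ implies $F_i(I)-v_i\ge F_j(I)-v_j$.*

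**Remark 2.** Suppose that $F$ satisfies STR and that the stakes of $I$ have rational ratios. Then the conclusion $F(I)=v+g^*(I)$ in Theorems 1 and 2 needs objections to be excluded only at instances in which all stakes are equal (see the end of Appendix A.3). For monetary instances and under PAR, this requirement is exactly SYM. The valid part of the theorem of GKW is therefore a special case.

### 3.2. Limits of the Reductions

**Proposition 3.**

1. *For every $m$ there is a domain of instances with positively homogeneous functionals, and a solution on it, that satisfies NEU, admits no objection of size at most $m$, and differs from $v+g^*$ at a three-player instance.*
2. *There is a domain, and a solution on it, that satisfies NEU, admits no objection of rate one, and differs from $v+g^*$ at a smooth two-player instance.*
3. *If the equality in NEU is replaced by either inequality, Theorem 1 fails on the coherent domain.*

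## 4. An Application Example: Hedging under Limited Liability

Two partners own a solar plant, and sunny and dull years are equally likely. A hedge $x\in[0,4]$ yields the profit
$$M_x=(17-x-x^2/4,\ \ 2+x)$$
in the two states. Partner 1 is risk neutral. Partner 2 uses $\frac12\mathbb E+\frac12\mathrm{AVaR}_{1/2}$, which values a payoff $(a,b)$ at $\min\{3a+b,\,a+3b\}/4$. The outside options are the sure amounts $r\in[2,7)$ and $2$. The only departure from the coherent model is that payoffs must be nonnegative.

To find the frontier, fix $s\in[0,4]$ and put $\mu=1+s/2$ and $\pi(a,b)=(a+\mu b)/2$. Every contract with nonnegative payoffs satisfies
$$\mathcal A_1(L_1)+\tfrac{1+\mu}{2}\,\mathcal A_2(L_2)\le\pi(L_1)+\pi(L_2)=\pi(M_x)\le\pi(M_s).$$
Equality holds for $x=s$, $L_2=(2+s,2+s)$ and $L_1=(15-2s-s^2/4,\,0)$. At $s=4$ partner 1 is already below her outside option. Therefore
$$G(I)=\{g\ge0:\ g_1\le 7.5-r-g_2-g_2^2/8\},$$
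and the efficient hedge is $x=g_2$. The instance is divisible and smooth, so Theorem 2(3) applies. The first-order condition for (3) reads
$$\tfrac{r+1}{4}x^2+(r+2)x+2r-15=0.$$

For $r=2$ the largest sum of values is $9.5$. Formula (2) would give $4.75$ to each partner, which is infeasible. Among efficient outcomes, midpoint domination allows hedges from about $1.87$ to about $2.16$. The axioms of Theorem 2(3) select $x=2$, with values $(5,4)$.

For $r=3$ the hedge falls to $(\sqrt{61}-5)/2\approx1.41$. The separation of management from bargaining that GKW obtain in the coherent case thus need not survive limited liability.

## 5. Conclusions

On every domain of regular instances, neutrality toward splitting and the absence of objections characterize the Nash product whose powers are the players' stakes. This corrects the characterization of GKW and extends it to concave preferences with curved or kinked frontiers. For divisible preferences it is enough to exclude objections of rate one, and for smooth frontiers it is enough to compare pairs of players.

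Our results do not cover nonconvex sets of gains, which can arise from nonconcave projects when value is not transferable. We also leave open whether (R2) can be removed.

## Appendix A: Proofs

A *refinement* $I'$ of $I$ replaces each player $i$ by a finite set $C_i$ of her shares, with sizes $\lambda_c>0$ such that $\sum_{c\in C_i}\lambda_c=1$. Since $(\mathcal A^\lambda)^\mu=\mathcal A^{\lambda\mu}$, repeated splits produce refinements. The following lemma is used throughout.

**Lemma 1.** *Let $I'$ be a refinement of $I$.*

1. *If $g'\in G(I')$, then $(\sum_{c\in C_i}g'_c)_{i\in N}\in G(I)$.*
2. *If $g\in G(I)$, then the vector with entries $\lambda_cg_i$, $c\in C_i$, lies in $G(I')$.*
3. *Let $I$ be regular, $y,h\in G(I)$ and $\kappa\in[0,1]$. Let $\theta_c\ge0$ satisfy $\sum_{c\in C_i}\lambda_c\theta_c=\kappa$ for every $i$, and put*
$$h'_c=\lambda_c\big(y_i+\theta_c(h_i-y_i)\big),\qquad c\in C_i.\tag{4}$$
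*Then $h'\in G(I')$ if the project is concave and all $\theta_c\le1$, and also if $I$ is divisible and $h'\ge0$.*

*Proof.* For part 1, pay $L_i=\sum_{c\in C_i}L_c$ to player $i$. Concavity gives $\mathcal A_i(L_i)\ge\sum_{c\in C_i}\lambda_c\mathcal A_i(L_c/\lambda_c)$. For part 2, pay $\lambda_cL_i$ to share $c$.

For part 3, suppose first that the project is concave and all $\theta_c\le1$. Take contracts $(x,L)$ and $(\tilde x,\tilde L)$ for $y$ and $h$, and pay $\lambda_c((1-\theta_c)L_i+\theta_c\tilde L_i)$ to $c\in C_i$. By concavity her gain is at least $h'_c$. The payments sum to $(1-\kappa)M_x+\kappa M_{\tilde x}$, which is at most some $M_{x''}$.

Now let $I$ be divisible and $h'\ge0$. By (R1) there is a contract $(x,L)$ for $(1-\kappa)y+\kappa h$. The numbers $w_c=v_i+h'_c/\lambda_c$ are positive, and
$$\sum_{c\in C_i}\lambda_cw_c=v_i+y_i+\kappa(h_i-y_i)\le\mathcal A_i(L_i).$$
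Take $X_c$ from Definition 1 with $X=L_i$, and pay $\lambda_cX_c$ to $c$. □

### A.1. Proof of Proposition 1

Splits preserve $V$, and by Lemma 1 they preserve $z$. If the stakes have rational ratios, the argument of GKW applies. Split the players until all stakes are equal. By (1), SYM and PAR, the total $z$ is then divided equally, and STR yields (2).

Suppose instead that some ratio of stakes in $I$ is irrational, and let $\rho$ be one of the two stakes involved. Put $w(s)=2s$ if $s/\rho\in\mathbb Q$, and $w(s)=s$ otherwise. With $\rho$ fixed, define on all coherent instances
$$F_i=v_i+\frac{w(v_i)}{\sum_jw(v_j)}\,(z-V).$$
PAR and SYM are immediate, and STR holds because $w(s/\ell)=w(s)/\ell$. At $I$ the ratio $w(v_i)/v_i$ takes both values $1$ and $2$. Since $z>V$, formula (2) fails. □

### A.2. Proof of Proposition 2

Monetary instances satisfy (R1) and (R2) by (1), and they are divisible. Dilation preserves translation invariance and positive homogeneity. The payments in Lemma 1(1) and (2) show that after a split the maximum $z$ is unchanged and still attained. This proves part 1.

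The class in part 2 is closed under splits, because dilation preserves the conditions on $\mathcal A_i$ and Lemma 1(2) preserves nonzero gain vectors. Concavity of the project and of the functionals gives (R3) and the convexity of $G(I)$.

The set $\{M_x:x\in\mathcal X\}$ is weakly compact, hence bounded. Contracts with nonnegative payoffs satisfy $0\le L_i\le M_x$. By reflexivity they form a compact set when payoffs carry the weak topology. Each $\mathcal A_i$ is concave and upper semicontinuous, hence weakly upper semicontinuous, and so it is bounded above on this set. The triples $(x,L,g)$ consisting of such a contract and a vector with $0\le g_i\le\mathcal A_i(L_i)-v_i$ therefore form a compact set. Its projection $G(I)$ is compact.

For (R2), let $(x,L)$ be a contract for $g$ with $g_i>0$. Then $\mathcal A_i(L_i)>v_i\ge\mathcal A_i(0)$, so $L_i\ne0$. By concavity, $\mathcal A_i((1-\delta)L_i)\ge v_i$ for small $\delta>0$. Dividing $\delta L_i$ equally among the other players makes each of them strictly better off. □

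### A.3. Proof of Theorems 1 and 2

**The solution (3) satisfies the axioms.** Since $\sum_iv_i\log g_i$ is concave, a vector $g\gg0$ in $G(I)$ equals $g^*(I)$ if and only if
$$\sum_iv_i\Big(\frac{h_i}{g_i}-1\Big)\le0\qquad\text{for all }h\in G(I).\tag{5}$$
An objection would make the left-hand side exceed $t\sum_{S}v_i-t\sum_Tv_j\ge0$. Hence FAIR holds.

Let $I'$ be a split of $I$, and let $g'_c=\lambda_cg_i^*(I)$ for $c\in C_i$. This vector lies in $G(I')$ by Lemma 1(2). Condition (5) for $g'$ and $h'\in G(I')$ is the same as condition (5) for $g^*(I)$ and the aggregate of $h'$, which lies in $G(I)$ by Lemma 1(1). Thus $g'=g^*(I')$, which gives STR and NEU. PAR is clear, and SYM follows from uniqueness in (3).

**The axioms determine the solution.** Fix $I$ in the domain and write $G=G(I)$ and $g^*=g^*(I)$. Call an objection *relevant* if it has rate one in case $I$ is divisible, and has size one in case $I$ is smooth. From now on we assume only that $F$ satisfies NEU and admits no relevant objection. We show that $F(I)=v+g^*$, which covers the remaining claims of both theorems.

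**Lemma 2.** *In a refinement of $I$ that belongs to the domain, two equal shares of the same player receive equal gains.*

*Proof.* Suppose that shares $c,c'$ have gains $g_c<g_{c'}$, common stake $\sigma$, and payoffs $L_c,L_{c'}$ in a contract for the outcome. We construct a relevant objection with $S=\{c\}$ and $T=\{c'\}$.

Let $I$ be divisible. By concavity, the common functional values $X=(L_c+L_{c'})/2$ at no less than $\sigma+(g_c+g_{c'})/2$. Apply Definition 1 with weights $\frac12,\frac12$ and targets $\sigma+g_c+g_{c'}$ and $\sigma$. This redivides $L_c+L_{c'}$ so that $c$ gains at least $g_c+g_{c'}>2g_c$ and $c'$ gains at least $0$. We obtain an objection of size one and rate one.

Otherwise, exchange the two payoffs and put $t=1-g_c/g_{c'}\in(0,1]$. Then $g_c=(1-t)g_{c'}$ and $(1+t)g_c=(1-t^2)g_{c'}<g_{c'}$. This is an objection of size one. □

The next lemma lets a player appear with shares of two different sizes. She can then supply members to both sides of an objection, whatever the ratios of the stakes. For integers $\alpha,\beta\ge2$, the *$(\alpha,\beta)$-split* of a player first splits her into two halves, and then splits these into $\alpha$ and $\beta$ clones, respectively.

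**Lemma 3.** *Let $J$ be a refinement of $I$ in the domain, and let a player of $J$ have gain $\gamma$. After her $(\alpha,\beta)$-split, each clone of the first half gains $\gamma/(2\alpha)$ and each clone of the second half gains $\gamma/(2\beta)$.*

*Proof.* Let $P(\alpha,\beta)$ be the total gain of the first half. Let $P(1,\beta)$ be its gain when only the second half has been split. Applying NEU twice to the first half gives
$$P(\alpha,\beta)=P(1,\beta)=P(\beta,\beta).$$
The $(\beta,\beta)$-split is a $2\beta$-split of the player. By NEU and Lemma 2, each of its clones gains $\gamma/(2\beta)$. Hence $P(\alpha,\beta)=\gamma/2$. The same argument applies to the second half, and Lemma 2 gives equal division within each half. □

For $0<\varepsilon<\min_iv_i/4$ put $\alpha_i=\lfloor v_i/(2\varepsilon)\rfloor$ and $\beta_i=\alpha_i+1$. For $D\subseteq N$, let $I^\varepsilon(D)$ arise from $I$ by the $(\alpha_i,\beta_i)$-split of every $i\in D$, with names that do not depend on $D$. Call the shares of size $1/(2\alpha_i)$ *large* and those of size $1/(2\beta_i)$ *small*. Large shares have stakes of at least $\varepsilon$, and small shares have stakes below $\varepsilon$. As $\varepsilon\to0$, the number of shares of each kind tends to infinity, and $\varepsilon/\lambda_c\to v_i$ for both kinds. For $i\notin D$ we put $C_i=\{i\}$ and $\lambda_i=1$.

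Let $y_i^\varepsilon(D)$ be the total gain that $F$ assigns to $C_i$ in $I^\varepsilon(D)$. Then $y^\varepsilon(D)\in G$ by Lemma 1(1). By Lemma 3, each $c\in C_i$ gains $\lambda_cy_i^\varepsilon(D)$, and $y^\varepsilon_i(D\cup\{i\})=y_i^\varepsilon(D)$. Since $G$ is compact, there is a sequence $\varepsilon\to0$ along which $y^\varepsilon(D)\to y(D)\in G$ for every $D$. The limits satisfy
$$y_i(D\cup\{i\})=y_i(D),\qquad y(\emptyset)=F(I)-v.\tag{6}$$

Fix $D\neq\emptyset$ and write $y=y(D)$ and $y^\varepsilon=y^\varepsilon(D)$. A *challenge* consists of a nonzero vector $k\in\mathbb Z^N$ that vanishes outside $D$ and has $\sum_ik_i\ge0$, a real number $K>0$, and a point $h\in G$, such that
$$k_iy_i<Kv_i(h_i-y_i)\qquad\text{for all }i\in N.\tag{7}$$
Its *size* is $m=\sum_i\max\{k_i,0\}\ge1$.

**Lemma 4.** *If there is a challenge of size $m$, then for all sufficiently small $\varepsilon$ in the sequence, $F$ admits an objection of size $m$ at $I^\varepsilon(D)$. If $I$ is divisible, this objection has rate one.*

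*Proof.* If $I$ is divisible, let $t=1$. Otherwise the project is concave by (R3), and we choose $t\in(0,1]$ with $tK\max_iv_i<1$. Put $\kappa=tK\varepsilon$, which is at most one for small $\varepsilon$.

Let $S$ contain $k_i$ large shares of each $i$ with $k_i>0$. Let $T_0$ contain $|k_i|$ small shares of each $i$ with $k_i<0$. Then $|T_0|\le|S|=m$. For $c\in C_i$ define
$$\theta_c=\begin{cases}\kappa/(|k_i|\lambda_c),& c\in S\cup T_0,\\ \kappa,& k_i=0,\\ 0,&\text{otherwise.}\end{cases}$$
Then $\sum_{c\in C_i}\lambda_c\theta_c=\kappa$ for all $i$. Define $h'$ by (4) with $y^\varepsilon$ in place of $y$, and let $g'_c=\lambda_cy_i^\varepsilon$ be the gains under $F$.

For $c\in S\cup T_0$ we have $\theta_c\to tKv_i/|k_i|$. By (7),
$$\frac{h'_c-g'_c}{\lambda_c}=\theta_c(h_i-y_i^\varepsilon)\ \longrightarrow\ \frac{tKv_i(h_i-y_i)}{|k_i|}\ >\ t\,\operatorname{sgn}(k_i)\,y_i .$$
Since $y^\varepsilon\to y$, for small $\varepsilon$ we get $h'_c>(1+t)g'_c$ on $S$ and $h'_c>(1-t)g'_c$ on $T_0$. If $k_i=0$, then (7) gives $h_i>y_i^\varepsilon$ for small $\varepsilon$. Thus $h'_c\ge g'_c$ for all $c\notin S\cup T_0$.

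In particular $h'\ge0$. If $I$ is not divisible, the choice of $t$ ensures that all $\theta_c\le1$ for small $\varepsilon$. In either case Lemma 1(3) gives $h'\in G(I^\varepsilon(D))$.

Enlarge $T_0$ to a set $T$ of $m$ small shares. Every stake in $S$ is at least $\varepsilon$ and every stake in $T$ is below $\varepsilon$. Hence $(h',S,T)$ is the required objection. □

We now prove $y(D)=g^*$ by downward induction on $D$. Assume the claim for all proper supersets of $D$, which is no assumption if $D=N$. By (6), $y=y(D)$ agrees with $g^*$ outside $D$. For $D=\emptyset$ this gives $F(I)-v=g^*$ and ends the proof.

So let $D\ne\emptyset$ and suppose that $y\ne g^*$. By Lemma 4 it suffices to find a challenge, of size one if $I$ is smooth. We use two facts.

(i) Arbitrarily close to $g^*$ there are points $h\in G$ with $h\gg0$ and $h_j>y_j$ for all $j\notin D$. To see this, apply (R2) to $g^*$ and some $i\in D$, and move from $g^*$ slightly toward the resulting point.

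(ii) If $y\gg0$, then uniqueness in (3) gives
$$\sum_{i\in D}v_i\Big(\frac{g_i^*}{y_i}-1\Big)\ \ge\ \sum_{i\in N}v_i\log\frac{g_i^*}{y_i}\ >\ 0.$$

*A challenge of some size.* Let $y\gg0$. By (i) and (ii), we can choose $h$ as in (i) with $\sum_{i\in D}v_i(h_i/y_i-1)>0$. Pick rationals $q_i<v_i(h_i/y_i-1)$, $i\in D$, with positive sum. Let $K$ be a positive common denominator and put $k_i=Kq_i$ on $D$. Then (7) holds.

If $y$ has zero coordinates, they lie in $D$. Take $h$ as in (i) and $K=1$. For $i\in D$ with $y_i>0$, choose an integer $k_i<v_i(h_i/y_i-1)$. Where $y_i=0$, (7) holds for every $k_i$, so we can choose these entries to make $\sum_ik_i>0$.

*A challenge of size one when $I$ is smooth.* Let $e_i$ denote the unit vectors and $\mathbf 1$ their sum. If some $h\in G$ satisfies $h\gg y$, take $k=e_i$ with $i\in D$ and $K$ large. Assume from now on that there is no such $h$. By (i), some $j\in D$ then has $y_j>0$.

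Suppose that $y_i=0$ for some $i$, necessarily in $D$. By (R2) there is $h\in G$ with $h_l>y_l$ for all $l\ne j$. Then (7) holds with $k=e_i-e_j$ and $0<K<1/v_j$.

It remains to treat $y\gg0$. This is a boundary point of $G$, and we let $\nu$ be its outer normal. Coordinates of $y$ can be lowered within $G$, so $\nu\ge0$. If $\nu_i=0$, then (R2) gives $h\in G$ with $\nu\cdot h>\nu\cdot y$, which is impossible. Hence $\nu\gg0$.

The numbers $\nu_iy_i/v_i$, $i\in D$, are not all equal, since otherwise (ii) would give $\nu\cdot(g^*-y)>0$. Choose $i,j\in D$ with $\nu_iy_i/v_i<\nu_jy_j/v_j$. For small $\eta>0$, the vector
$$d=\frac{y_i}{v_i}e_i-\frac{y_j}{v_j}e_j+\eta\mathbf 1$$
satisfies $\nu\cdot d<0$.

There is $s>0$ with $y+sd\in G$. Otherwise, separating $G$ from the ray $\{y+sd:s>0\}$ would give an outer normal $\nu'$ at $y$ with $\nu'\cdot d\ge0$, contrary to smoothness. Put $h=y+sd$, $K=1/s$ and $k=e_i-e_j$. Then $Kv_l(h_l-y_l)=k_ly_l+\eta v_l$ for all $l$, which gives (7). This completes the induction. □

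*Justification of Remark 2.* If the stakes have rational ratios, let $\varepsilon\to0$ through values for which every $v_i/(2\varepsilon)$ is an integer, and take $\alpha_i=\beta_i=v_i/(2\varepsilon)$. All stakes in $I^\varepsilon(N)$ then equal $\varepsilon$. STR replaces Lemmas 2 and 3 and gives $y^\varepsilon(N)=F(I)-v$. Only the step $D=N$ is needed. In Lemma 4, the clones of the first half serve as large shares and those of the second half as small shares.

### A.4. Proof of Corollary 1

On the simplex (1), condition (5) gives $g_i^*=v_i(z-V)/V$, which is (2). This solution has the three stated properties.

Conversely, let $F$ have these properties and put $g=F(I)-v$. An objection of size one and rate one by $i$ against $j$ would give
$$\sum_lh_l>\sum_lg_l+g_i-g_j\ge z-V,$$
contrary to (1). Theorem 2(3) now applies. □

### A.5. Proof of Proposition 3

*Part 1.* Take two equally likely states and the strictly positive vectors
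$$\nu=(m+1)\mathbf 1+(1,-m,1/m),\qquad \nu'=(m+1)\mathbf 1+(-1,m,1/m).$$
For $i=1,2,3$ let $\mathcal A_i(a,b)=\min\{a/\nu_i,\,b/\nu'_i\}$ and $R_i=(\nu_i,\nu_i')$. There is a single decision, with profit $M=2\sum_iR_i$. Then $v=\mathbf 1$ and
$$G(I)=\{g\ge0:\ \nu\cdot(g-\mathbf 1)\le0,\ \ \nu'\cdot(g-\mathbf 1)\le0\}.$$
In a refinement, the feasible gains are the nonnegative vectors whose aggregate lies in $G(I)$. The refinements of $I$ therefore form a domain. On it, let each player's gain equal her stake. This solution satisfies NEU.

Suppose there is an objection of size at most $m$ and rate $t$, with aggregate $h\in G(I)$. Put $k_i=|S\cap C_i|-|T\cap C_i|$, so that $\sum_ik_i=0$ and $|k_3|\le m$. Let $\sigma$ be the smallest stake in $S$. Then $h-\mathbf 1\ge t\sigma k$, with strict inequality in some coordinate. Hence $\nu\cdot k<0$ and $\nu'\cdot k<0$, which gives
$$|k_1-mk_2|<-k_3/m\le1.$$
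Thus $k_1=mk_2$ and $-k_3=(m+1)k_2>0$. This contradicts $|k_3|\le m$.

On the other hand, $k=(m,1,-m-1)$ has $\nu\cdot k=\nu'\cdot k<0$. So $h=\mathbf 1+s(k+\eta\mathbf 1)$ lies in $G(I)$ for small $s,\eta>0$, and $\sum_ih_i>3$. By (5), $\mathbf 1\ne g^*(I)$.

*Part 2.* Take a single state. Let $\mathcal A_1(a)=a$ and $\mathcal A_2(a)=\sqrt a$ for $a\ge0$, with value $-\infty$ otherwise. Let $R=(1,1)$ and $M=8$. The refinements of this instance are regular by Proposition 2(2), so they form a domain. Pay each player four times her outside option. The resulting solution satisfies NEU.

A share of size $\lambda_c$ has outside option and stake $\lambda_c$. By concavity, she needs more than $7\lambda_c$ to more than double her gain. In an objection of rate one, members of $T$ need at least $\lambda_c$, and the players outside $S\cup T$ need at least $4\lambda_c$. The total would exceed $8+3(\sum_S\lambda_c-\sum_T\lambda_c)\ge8$, so there is no such objection.

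The two-player instance is smooth, since $G(I)=\{g\ge0:g_1+(1+g_2)^2\le7\}$. Its outcome is $g=(3,1)$. The normal there is $(1,4)$, which is not proportional to $(v_1/g_1,v_2/g_2)=(1/3,1)$. By (5), $g\ne g^*(I)$.

*Part 3.* On coherent instances, divide $z-V$ in proportion to $v_i^2$, or in proportion to $\sqrt{v_i}$. Under both rules gains increase with stakes. An objection would give $\sum_lh_l>z-V+t(\sum_Sg_i-\sum_Tg_j)\ge z-V$, so FAIR holds.

An $\ell$-split multiplies the total weight of the splitting player by $1/\ell$ under the first rule and by $\sqrt\ell$ under the second. Hence the first rule satisfies NEU with "$\le$" and the second with "$\ge$". Both differ from (2) whenever the stakes are not all equal. □
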